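# Sharp Hellinger integral asymptotics for branching processes with immigration and their diffusion limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotics of the Hellinger integrals of order $\lambda\in\,]0,1[$ between two Galton-Watson processes with Poisson offspring and Poisson immigration, for all strictly positive parameters. We also give upper and lower bounds which agree up to a constant factor, uniformly in the observation horizon and the initial population size. There are three regimes: exponential decay, polynomial decay with an explicit exponent, and convergence to a positive limit. In the first regime, the recursive bounds of Kammerer and Stummer miss the true rate unless they are identities. The second regime persists for non-Poisson laws. Furthermore, the Feller-type diffusion limit is evaluated exactly, also for unequal immigration drifts, and the error exponents of Bayesian decision making are derived.

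## 1. Introduction

How well two probability laws $P_{\mathcal A},P_{\mathcal H}$ can be told apart is quantified by their Hellinger integrals
$$H_\lambda(P_{\mathcal A}\|P_{\mathcal H}):=\int p_{\mathcal A}^{\lambda}\,p_{\mathcal H}^{1-\lambda}\,d\mu,\qquad\lambda\in\,]0,1[,$$
where $p_{\mathcal A},p_{\mathcal H}$ are densities with respect to a dominating measure $\mu$. They determine the power divergences $(1-H_\lambda)/(\lambda(1-\lambda))$ and the Rényi divergences, and they govern contiguity and the errors of tests; see Liese and Vajda [10] and Jacod and Shiryaev [5]. For finite Markov chains their exponential rate is a Perron root, see Rached et al. [15]. Related operator methods for ergodic models appear in Fuh et al. [4].

Galton-Watson processes with immigration (GWI) have an infinite state space and need not be ergodic. Linkov and Lunyova [11] treated Poisson offspring with exactly one immigrant per generation. For Poisson offspring and Poisson immigration, Kammerer and Stummer [6, Theorem 2.2] found exact values when there is no immigration, or when the offspring means and the immigration means have the same ratio. In the other cases they obtained recursive bounds by replacing a concave function with linear ones. Their later article [7] develops this method further, in particular for orders outside $[0,1]$. The method does not identify the decay rate, and for a common offspring mean $\beta\ge1$ its upper bound equals $1$ at all large horizons. For the diffusion limit, [6, Theorem 5.3] gives bounds when the two immigration drifts agree.

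Our main goals are:

- **(G1)** to replace these bounds by exact asymptotics and matching two-sided bounds, for every parameter constellation;
- **(G2)** to compute the diffusion limit exactly, allowing different immigration drifts;
- **(G3)** to deduce the exact exponents of the Bayes risk.

Several ingredients come from earlier work. The exponential regime rests on Perron–Jentzsch theory and on the Gantmacher–Krein argument for totally positive kernels (see Pinkus [14]). The critical regime is a discrete counterpart of Bessel processes with inverse-square killing, see Roynette et al. [16, Section 7]. For related Laplace transforms and large deviations of square-root diffusions, see Ben Alaya and Kebaier [1] and Zani [20]. We use the method of moments as in Lamperti [9], and we correct an approximately harmonic function as in Denisov et al. [3]. On the statistical side, Wei and Winnicki [19] showed that the immigration mean of a supercritical GWI has no consistent estimator. For its estimation in the critical case, see [19] and Lu [12].

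Section 2 states the main result on (G1), which Section 3 refines. Sections 4 and 5 deal with (G2) and (G3). The main proofs are in the Appendix.

## 2. Process setup and main result

Let $\bullet$ stand for the hypothesis $\mathcal H$ or the alternative $\mathcal A$. Under $P_\bullet$, the process $(X_n)$ is a GWI with Poisson($\beta_\bullet$) offspring, Poisson($\alpha_\bullet$) immigration and $X_0=x\in\mathbb N_0$. Its transition law $P_\bullet(x,\cdot)$ is therefore Poisson with mean $f_\bullet(x):=\beta_\bullet x+\alpha_\bullet$. We write $P_{\bullet,n}$ for the law of $(X_0,\dots,X_n)$, fix $\lambda\in\,]0,1[$, and put
$$H_n(x):=H_\lambda(P_{\mathcal A,n}\|P_{\mathcal H,n}).$$

The case without immigration is solved in [6]. We thus consider the set $\mathcal P_{\rm SP}$ of strictly positive parameters with $(\beta_{\mathcal A},\alpha_{\mathcal A})\ne(\beta_{\mathcal H},\alpha_{\mathcal H})$, and split it into

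- $\mathcal P_{\rm exp}$, where $\beta_{\mathcal A}\ne\beta_{\mathcal H}$ or $\beta_{\mathcal A}=\beta_{\mathcal H}<1$;
- $\mathcal P_{\rm crit}$, where $\beta_{\mathcal A}=\beta_{\mathcal H}=1$;
- $\mathcal P_{\rm sup}$, where $\beta_{\mathcal A}=\beta_{\mathcal H}>1$.

On parameters and on $f$, the index $\lambda$ denotes the weighted mean, e.g. $\alpha_\lambda:=\lambda\alpha_{\mathcal A}+(1-\lambda)\alpha_{\mathcal H}$. The smaller and the larger immigration mean are $\underline\alpha$ and $\overline\alpha$. We use the test functions $e_s(x):=e^{sx}$ and $u_s(x):=(1+x)^s$. The symbol $\asymp$ means that the ratio of both sides lies between two positive constants independent of $n\in\mathbb N$ and $x\in\mathbb N_0$.

With $\varphi:=f_{\mathcal A}^\lambda f_{\mathcal H}^{1-\lambda}$, the Markov property gives
$$H_n=K^n1,\qquad K(x,y):=P_{\mathcal A}(x,y)^\lambda P_{\mathcal H}(x,y)^{1-\lambda}=e^{-f_\lambda(x)}\frac{\varphi(x)^y}{y!}.\tag{1}$$
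Put
$$p:=\alpha_{\mathcal A}^\lambda\alpha_{\mathcal H}^{1-\lambda},\quad q:=\beta_{\mathcal A}^\lambda\beta_{\mathcal H}^{1-\lambda},\quad\tilde p:=q\Big(\lambda\frac{\alpha_{\mathcal A}}{\beta_{\mathcal A}}+(1-\lambda)\frac{\alpha_{\mathcal H}}{\beta_{\mathcal H}}\Big),\quad\xi(s):=qe^s-\beta_\lambda .$$
The function $\varphi$ is linear if $\gamma:=\alpha_{\mathcal H}\beta_{\mathcal A}-\alpha_{\mathcal A}\beta_{\mathcal H}$ vanishes, and strictly concave otherwise. The function $\psi(x):=\varphi(x)-qx$ is nondecreasing, with $\psi(0)=p$ and $\psi=\tilde p+O(u_{-1})$. For $g\ge0$ and $s\in\mathbb R$, formula (1) yields
$$K(e_sg)(x)=\exp\{\xi(s)x+e^s\psi(x)-\alpha_\lambda\}\;E\,g\big(\mathrm{Poi}(e^s\varphi(x))\big).\tag{2}$$
If $\beta_{\mathcal A}=\beta_{\mathcal H}=\beta$, then $\phi:=\varphi-f_\lambda$ is strictly negative, and Taylor's formula gives
$$\phi=-\frac c\beta\,u_{-1}+O(u_{-2}),\qquad c:=\tfrac12\lambda(1-\lambda)(\alpha_{\mathcal A}-\alpha_{\mathcal H})^2.\tag{3}$$

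On $\mathcal P_{\rm exp}$, either $\xi(0)<0$, or $\xi(0)=0$ and $\xi'(0)<1$. By convexity, the sequence $a_0:=0$, $a_{n+1}:=\xi(a_n)$ of [6] converges geometrically fast to the smaller fixed point $a\le0$ of $\xi$, and $d:=\xi'(a)=qe^a<1$. We can also fix $s_0>0$ with $\xi(s_0)<s_0$. By (2), the matrix $M(x,y):=e^{-s_0x}K(x,y)e^{s_0y}$ satisfies
$$\sum_{x,y}M(x,y)\,e^{\varepsilon(x+y)}<\infty\qquad\text{for some }\varepsilon>0.\tag{4}$$
In particular, $M$ is a trace class operator on $\ell^2(\mathbb N_0)$.

**Definition 2.1.** (a) On $\mathcal P_{\rm exp}$, let $\rho>0$ be the spectral radius of $M$, and put
$$\tilde\rho:=\exp\{\tilde pe^a-\alpha_\lambda\},\qquad\chi:=\frac{\log(\tilde\rho/\rho)}{\log(1/d)}.$$

(b) For positive $\alpha_{\mathcal A}\neq\alpha_{\mathcal H}$, let $\theta$ be the positive root of $\Psi(s):=\frac12s(s-1)+\alpha_\lambda s-c$. Explicitly, with $\nu_\bullet:=2\alpha_\bullet-1$,
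$$\theta=\tfrac12\Big(\sqrt{\lambda\nu_{\mathcal A}^2+(1-\lambda)\nu_{\mathcal H}^2}-\nu_\lambda\Big).$$
Put $b:=2\alpha_\lambda+2\theta$ and
$$F(z):=z^\theta e^{-z}\sum_{i\ge0}\frac{z^i}{i!}\frac{\Gamma(b+i-\theta)}{\Gamma(b+i)}=\frac{\Gamma(b-\theta)}{\Gamma(b)}\,z^\theta\,{}_1F_1(\theta;b;-z).$$

By the classical asymptotics of Kummer's function, $F(z)\to1$ as $z\to\infty$. Hence $F(z)$ is comparable to $(z/(1+z))^\theta$ on $]0,\infty[$.

**Theorem 2.2.** *(a) On $\mathcal P_{\rm exp}$ one has $\rho<1$, $\chi\ge0$ and*
$$H_n(x)\asymp e^{a_nx}\,\rho^n\,\min\{1+x,\,d^{-n}\}^{\chi}.\tag{5}$$
*For every $x$, the sequence $\rho^{-n}H_n(x)$ converges geometrically fast to a limit $h(x)>0$, and $Kh=\rho h$.*

*(b) On $\mathcal P_{\rm crit}$ one has*
$$H_n(x)\asymp\Big(1+\frac n{1+x}\Big)^{-\theta}.\tag{6}$$
*The limit $h:=\lim_nK^nu_\theta$ exists, is strictly positive, and satisfies $Kh=h$ and $h(x)\sim x^\theta$ as $x\to\infty$. As $n\to\infty$, uniformly in $x\in\mathbb N_0$,*
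$$H_n(x)\sim\frac{h(x)}{(1+x)^\theta}\,F\Big(\frac{2(1+x)}n\Big).\tag{7}$$
*In particular, $H_n(x)\sim h(x)\frac{\Gamma(b-\theta)}{\Gamma(b)}(2/n)^\theta$ for fixed $x$.*

*(c) On $\mathcal P_{\rm sup}$, with common offspring mean $\beta$, one has $1-H_n(x)\asymp1/(1+x)$. The sequence $H_n$ decreases to a strictly positive function $h$, with $H_n-h\le C\vartheta^nu_{-1}$ for some $C<\infty$ and $\vartheta<1$. As $x\to\infty$, uniformly in $n\in\mathbb N$,*
$$1-H_n(x)\sim\frac{c\,(1-\beta^{-n})}{(\beta-1)\,x}.$$

For example, two critical processes with immigration means $4$ and $1$ have $\theta=1/2$ at $\lambda=1/2$.

**Remark 2.3.** The constants in (5) and (6) are not made explicit, and we have no closed form for $\rho$ and $h$ in general. Proposition 3.1(b) gives explicit bounds which determine $\rho$ to any precision. The proof of part (a) also applies to every real $\lambda$ for which $\xi(s_0)<s_0$ for some $s_0>0$, apart from the assertions $\rho<1$ and $\chi\ge0$.

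## 3. Detailed analyses

### 3.1. Detailed analysis of the exponential rate

For $p',q'\ge0$, let $(a_n')$ be the sequence $(a_n)$ formed with $q'$ in place of $q$, and put
$$B_n^{(p',q')}(x):=\exp\Big\{a_n'x+\sum_{k=0}^{n-1}(p'e^{a_k'}-\alpha_\lambda)\Big\}.$$
The lower and upper bounds of [6, Theorem 2.2] are of this form, where $y\mapsto p'+q'y$ is a minorant or a majorant of $\varphi$ on $\mathbb N_0$. The upper bound is cut off at $1$.

We replace this scalar recursion by one of dimension $N+1$. By (2), the sum of row $x$ of $M$ is at most
$$\varepsilon_x:=\exp\{\tilde pe^{s_0}-\alpha_\lambda-(s_0-\xi(s_0))x\}.$$
Let $M_N^L$ be the restriction of $M$ to $\{0,\dots,N\}^2$. Let $M_N^U$ agree with $M$ for $x,y<N$, and set
$$M_N^U(x,N):=\sum_{y\ge N}M(x,y)\quad(x<N),\qquad M_N^U(N,y):=\varepsilon_N\quad(y\le N).$$

**Proposition 3.1.** *On $\mathcal P_{\rm exp}$ the following assertions hold.*

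*(a) The nonzero eigenvalues of $M$ are simple and form an infinite sequence $\rho=\rho_0>\rho_1>\dots>0$. There are functions $h_j$ such that, for every $J$ and $x$,*
$$H_n(x)=\sum_{j<J}h_j(x)\rho_j^n+O(\rho_J^n).$$

*(b) With $\mathbf e:=(e^{-s_0y})_{y\le N}$, one has for all $n$ and all $x\le N$*
$$e^{s_0x}\big((M_N^L)^n\mathbf e\big)(x)\le H_n(x)\le e^{s_0x}\big((M_N^U)^n\mathbf e\big)(x).$$
*The Perron roots of $M_N^L$ and $M_N^U$ enclose $\rho$ and converge to it geometrically fast in $N$.*

*(c) Let $\gamma\ne0$. Then $\limsup_nB_n^{(p',q')}(x)^{1/n}<\rho$ for every linear minorant of $\varphi$, and $\liminf_nB_n^{(p',q')}(x)^{1/n}>\rho$ for every linear majorant.*

Thus, on $\mathcal P_{\rm exp}$, both bounds of [6, Theorem 2.2(b)] differ from $H_n(x)$ by an exponentially growing factor, for every fixed choice of coefficients.

### 3.2. Detailed analysis of the critical case

The polynomial regime does not depend on the Poisson assumption. For general offspring and immigration laws we still have $H_n=K^n1$, with $K(x,y):=P_{\mathcal A}(x,y)^\lambda P_{\mathcal H}(x,y)^{1-\lambda}$.

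**Theorem 3.2.** *Let two GWI have a common offspring law with mean $1$, variance $v>0$ and maximal span $1$. Let their immigration laws have means $\alpha_{\mathcal A}\ne\alpha_{\mathcal H}$ and a common atom in $\{1,2,\dots\}$. Suppose that all three laws have finite moments of every order. Then Theorem 2.2(b) holds with $\theta,b,F$ formed from $\alpha_{\mathcal A}/v,\alpha_{\mathcal H}/v$, and with $vn$ in place of $n$ on the right-hand sides.*

### 3.3. Asymptotic distinguishability

We recall two criteria from [5, 10]. The sequences $(P_{\mathcal A,n})$ and $(P_{\mathcal H,n})$ are entirely separated iff $\liminf_nH_n(x)=0$. They are mutually contiguous iff $\liminf_nH_n(x)\to1$ both as $\lambda\downarrow0$ and as $\lambda\uparrow1$. Theorem 2.2 and estimate (15) below therefore complete the classification in [6, Corollary 3.6], in agreement with the estimation theory of [19].

**Corollary 3.3.** *For every initial population size, the two sequences are entirely separated on $\mathcal P_{\rm exp}\cup\mathcal P_{\rm crit}$ and mutually contiguous on $\mathcal P_{\rm sup}$.*

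## 4. Hellinger integrals in the diffusion limit

Following [6, Section 5], we approximate the diffusions
$$d\widetilde X_t=(\eta_\bullet-\kappa_\bullet\widetilde X_t)\,dt+\sigma\sqrt{\widetilde X_t}\,dW_t,\qquad\sigma>0,$$
by $m^{-1}X^{(m)}_{\lfloor\sigma^2mt\rfloor}$. Here $X^{(m)}$ is, for large $m$, the Poisson GWI with
$$\beta_\bullet^{(m)}:=1-\frac{\kappa_\bullet}{\sigma^2m},\qquad\alpha_\bullet^{(m)}:=\beta_\bullet^{(m)}\frac{\eta_\bullet}{\sigma^2}.$$
We allow $\kappa_\bullet\in\mathbb R$, and assume that $\eta_{\mathcal A},\eta_{\mathcal H}$ are both positive or both zero. Put
$$\Lambda:=\sqrt{\lambda\kappa_{\mathcal A}^2+(1-\lambda)\kappa_{\mathcal H}^2},\quad\mathsf S(t):=\frac{\sinh(\Lambda t/2)}\Lambda,\quad\mathsf C(t):=\cosh(\Lambda t/2)+\kappa_\lambda\mathsf S(t),$$
with $\mathsf S(t):=t/2$ if $\Lambda=0$. Since $|\kappa_\lambda|\le\Lambda$, we have $\mathsf C>0$. If $\eta_{\mathcal A}\ne\eta_{\mathcal H}$, let $F$ be formed from $\eta_{\mathcal A}/\sigma^2,\eta_{\mathcal H}/\sigma^2$. Otherwise put $F:\equiv1$.

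**Theorem 4.1.** *If $X_0^{(m)}/m\to\widetilde X_0\in\,]0,\infty[$, then for every $t>0$*
$$\begin{aligned}\lim_{m\to\infty}H_\lambda\Big(P^{(m)}_{\mathcal A,\lfloor\sigma^2mt\rfloor}\Big\|P^{(m)}_{\mathcal H,\lfloor\sigma^2mt\rfloor}\Big)&=\mathsf C(t)^{-2\eta_\lambda/\sigma^2}\;F\Big(\frac{\widetilde X_0}{\sigma^2\,\mathsf C(t)\,\mathsf S(t)}\Big)\\&\quad\times\exp\Big\{\frac{\lambda\kappa_{\mathcal A}\eta_{\mathcal A}+(1-\lambda)\kappa_{\mathcal H}\eta_{\mathcal H}}{\sigma^2}\,t-\frac{(\Lambda^2-\kappa_\lambda^2)\,\mathsf S(t)}{\sigma^2\,\mathsf C(t)}\,\widetilde X_0\Big\}.\end{aligned}$$

No condition of the form $2\eta_\bullet\ge\sigma^2$ is needed, so the limiting diffusions may hit zero.

## 5. Applications

Consider the Bayesian decision between $\mathcal H$ and $\mathcal A$ based on $X_0,\dots,X_n$, in the setup of Section 2 with fixed $x$. Let $w_{\mathcal H},w_{\mathcal A}>0$ be the products of the prior probabilities and the losses of a wrong decision. With $Z_n:=dP_{\mathcal A,n}/dP_{\mathcal H,n}$, the Bayes risk is
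$$\mathcal R_n=E_{\mathcal H}\min\{w_{\mathcal H},w_{\mathcal A}Z_n\}.$$
On $\mathcal P_{\rm sup}$ it stays bounded away from zero by Corollary 3.3. For the other cases we display the dependence of $\rho$ and $\theta$ on $\lambda$.

**Theorem 5.1.** *On $\mathcal P_{\rm exp}$ one has $\mathcal R_n^{1/n}\to\inf_{0<\lambda<1}\rho(\lambda)$. On $\mathcal P_{\rm crit}$ one has $\mathcal R_n=n^{-\theta^*+o(1)}$, where*
$$\theta^*=\sup_{0<\lambda<1}\theta(\lambda)=\begin{cases}\dfrac{(\alpha_{\mathcal A}-\alpha_{\mathcal H})^2}{4(\alpha_{\mathcal A}+\alpha_{\mathcal H}-1)},&\text{if }\overline\alpha+3\underline\alpha>2,\\[2mm]1-2\underline\alpha,&\text{if }\overline\alpha+3\underline\alpha\le2.\end{cases}$$

In the second case the exponent does not depend on the larger immigration mean, however close the two means are.

## Appendix A. Proofs and auxiliary lemmas

The letter $C$ denotes constants which may change from line to line.

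### A.1. Tools

**Lemma A.1.** *Let $U=U_x$ be random variables with $U\ge1/(C(1+x))$ and $E|U-1|^k=O(u_{-k/2}(x))$ for every $k\in\mathbb N$. Then, for every $s\in\mathbb R$,*
$$EU^s=1+sE(U-1)+\tfrac12s(s-1)E(U-1)^2+O(u_{-3/2}(x)),$$
*and $E(U^s-1)^2=O(u_{-1}(x))$. The constants depend only on $s$ and on those in the assumptions.*

*Proof.* On $\{U\ge1/2\}$ the Taylor remainder is $O(|U-1|^3+|U-1|^k)$ for an integer $k\ge\max\{3,s\}$. On $\{U<1/2\}$ it is $O(u_{|s|}(x))$, and the probability of this event decays faster than any power of $1+x$. This proves the expansion. Applying it with $s$ and $2s$ gives the second assertion. ∎

The next lemma serves both the critical case and the diffusion limit. Let $\Psi,\theta,b,F$ be as in Definition 2.1(b), and let $v>0$. Consider a sequence of arrays $(K_j,\delta_j)_{0\le j<n}$ whose length $n$ tends to infinity. The $K_j$ are nonnegative matrices on $\mathbb N_0$, and $0<\delta_j=1+O(1/n)$. We assume the following, uniformly over the arrays and their entries.

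- **(C1)** For each $y$, $\sup K_j1(y)<1$.
- **(C2)** For each $s>0$, $\ \delta_j^{-s}K_ju_s=u_s+v\Psi(s)u_{s-1}+O(u_{s-1}/n+u_{s-5/4})$.
- **(C3)** For each $\zeta>0$ there are $\varepsilon>0$ and $l_0\in\mathbb N$ such that $K_i\cdots K_{i+l-1}(y,[0,\varepsilon l])\le\zeta$ for all $y$, whenever $l\ge l_0$ and $i+l\le n$.

Put $\Pi_j:=\delta_0\cdots\delta_{j-1}$ and $\tau_j:=v\sum_{i<j}\Pi_i^{-1}$. The $\Pi_j$ are bounded away from $0$ and $\infty$. We call the arrays *homogeneous* if all $\delta_j$ equal $1$ and all $K_j$ equal one fixed matrix $K$. In that case (C2) holds without the term $u_{s-1}/n$.

**Lemma A.2.** *(i) If $x\to\infty$ along the sequence, then*
$$K_0\cdots K_{n-1}1(x)\sim F\big(2(1+x)/\tau_n\big).$$

*(ii) In the homogeneous case, $h:=\lim_nK^nu_\theta$ exists, $Kh=h$, and $h(x)\sim x^\theta$. For fixed $x$,*
$$K^n1(x)\big/F\big(2(1+x)/(vn)\big)\to h(x)/u_\theta(x).$$

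*Proof.* Put $\mu_j:=K_0\cdots K_{j-1}(x,\cdot)$ and $m_s(j):=\Pi_j^{-s}\mu_j(u_s)$. By (C2), these numbers are finite, and for $s>0$
$$m_s(j+1)-m_s(j)=\Psi(s)\,m_{s-1}(j)\,(\tau_{j+1}-\tau_j)+O\big(m_{s-1}(j)/n+m_{s-5/4}(j)\big).\tag{8}$$
Below, $n$ is large and the constants $C$ do not depend on $x$.

*Step 1: an occupation bound.* Fix $r\in\,]0,\theta[$ with $r\ge\theta-1/4$. Since $\Psi(r)<0$, condition (C2) provides an $N$ such that
$$m_{r-1}(j)\le C\,[m_r(j)-m_r(j+1)]+C'\mu_j([0,N]).$$
By (C1), $\mu_j([0,N])\le C[m_0(j)-m_0(j+1)]$. Summation gives
$$\sum_{j<n}m_{r-1}(j)\le Cu_r(x).\tag{9}$$
If $s'<s$ and $\varepsilon>0$, then $u_{s'}\le\varepsilon u_s+C_\varepsilon u_{r-1}$. Hence
$$\sum_{j<n}m_{s'}(j)\le C\varepsilon\sum_{j<n}m_s(j)+C_\varepsilon u_r(x).\tag{10}$$

*Step 2: the moment of order $\theta$.* We have $\Psi(\theta)=0$ and $\theta-5/4\le r-1$. Thus (8) and (9) yield
$$|m_\theta(j)-u_\theta(x)|\le Cu_r(x)+\frac Cn\sum_{i<j}m_{\theta-1}(i),\qquad j\le n.$$
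Gronwall's inequality gives $m_\theta(j)\le Cu_\theta(x)$. By (10), the last term is then $o(u_\theta(x))$. So in case (i), $m_\theta(j)/u_\theta(x)\to1$ uniformly in $j\le n$.

In case (ii), (8) and (9) give $\sum_{j\ge0}|m_\theta(j+1)-m_\theta(j)|\le Cu_r(x)$. Hence $h$ exists and $h=u_\theta+O(u_r)$. Dominated convergence shows $Kh=h$.

Put $w:=1$ in case (i), and $w:=h(x)/u_\theta(x)$ in case (ii) with $x$ fixed. In both cases
$$\frac{m_\theta(n)}{u_\theta(x)}\to w,\qquad\sum_{j<n}\Big|\frac{m_\theta(j)}{u_\theta(x)}-w\Big|=o(n).\tag{11}$$

*Step 3: higher moments.* Let $Y_z$ be Gamma distributed with scale $1$ and random shape $b+\mathrm{Poi}(z)$. Then $F(z)=z^\theta EY_z^{-\theta}$, and $Ee^{tY_z}=(1-t)^{-b}e^{zt/(1-t)}$ for $t<1$. Consequently the law of $\frac\tau2Y_{2y/\tau}$ is determined by its moments, which are
$$G_k(y,\tau):=\sum_{i=0}^k\binom ki\frac{\Gamma(b+k)}{\Gamma(b+i)}\,y^i\Big(\frac\tau2\Big)^{k-i}.$$
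Since $\Psi(\theta+k)=k(b+k-1)/2$, these polynomials satisfy
$$\partial_\tau G_k=\Psi(\theta+k)G_{k-1},\qquad G_k(y,0)=y^k.$$

Let $L:=n+1+x$. We claim that for every $k\ge1$, uniformly in $j\le n$,
$$m_{\theta+k}(j)/u_\theta(x)=w\,G_k(1+x,\tau_j)+o(L^k).\tag{12}$$
We argue by induction. From (11) if $k=1$, and from the induction hypothesis if $k\geq2$, we know that
$$\sum_{j<n}\big|m_{\theta+k-1}(j)/u_\theta(x)-w\,G_{k-1}(1+x,\tau_j)\big|=o(L^k).$$
In particular, $\sum_{j<n}m_{\theta+k-1}(j)=O(u_\theta(x)L^k)$. Now sum (8) with $s=\theta+k$ and divide by $u_\theta(x)$. By (10), the error terms contribute $o(L^k)$. The main term is, up to $o(L^k)$, a Riemann sum of bounded mesh for $w\int_0^{\tau_j}\partial_\tau G_k(1+x,\tau)\,d\tau$. The initial value $(1+x)^k$ equals $w(1+x)^k+o(L^k)$ in both cases. This proves (12).

*Step 4: small states.* Apply (C3) to the last $\lceil j/2\rceil$ of $j$ steps. For $2l_0\le j\le n$ this gives
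$$\mu_j([0,\varepsilon j/2])\le\zeta\,m_0(\lfloor j/2\rfloor).\tag{13}$$
By Markov's inequality and Step 2,
$$m_0(j)\le\zeta\,m_0(\lfloor j/2\rfloor)+C_\varepsilon j^{-\theta}u_\theta(x).$$
Take $\zeta=3^{-\theta}/2$. Then $A:=\max_{j\le n}j^\theta m_0(j)$ satisfies $A\le(2l_0)^\theta+A/2+Cu_\theta(x)$. Hence $m_0(j)\le Cj^{-\theta}u_\theta(x)$. Inserting this into (13), we find for every $\zeta>0$ an $\varepsilon>0$ such that, for large $n$,
$$\mu_n([0,\varepsilon n/2])\le C\zeta\,n^{-\theta}u_\theta(x),\tag{14}$$
with $C$ independent of $\zeta$.

*Step 5: conclusion.* Let $\pi_n$ be the measure which, for each $y\in\mathbb N_0$, puts mass $\Pi_n^{-\theta}\mu_n(\{y\})u_\theta(y)/u_\theta(x)$ at the point $(1+y)/(\Pi_nL)$. Then
$$\mu_n(1)=\Big(\frac{1+x}L\Big)^\theta\int t^{-\theta}\,\pi_n(dt).$$
It suffices to consider subsequences along which $((1+x)/L,\tau_n/L)$ converges to some $(y_*,\tau_*)$. By (11) and (12), the $k$th moment of $\pi_n$ then tends to $wG_k(y_*,\tau_*)$ for all $k\ge0$.

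Suppose $\tau_*>0$, so that $L/n$ is bounded. Then $\pi_n$ converges weakly to $w$ times the law of $\frac{\tau_*}2Y_{2y_*/\tau_*}$. By (14), the function $t^{-\theta}$ is uniformly integrable near $0$. So the integral tends to $w(2/\tau_*)^\theta EY_{2y_*/\tau_*}^{-\theta}$. Since $z\mapsto EY_z^{-\theta}$ is positive and continuous on $[0,\infty[$, we obtain $\mu_n(1)/F(2(1+x)/\tau_n)\to w$.

Suppose $\tau_*=0$. Then we are in case (i), $y_*=1$, and $\pi_n$ converges weakly to the unit mass at $1$. Thus $\liminf\mu_n(1)\ge1$, while $\mu_n(1)\le1$ by (C1). Since $F(\infty)=1$, the conclusion is the same. ∎

**Lemma A.3.** *Let $\varphi,\phi$ belong to a constellation in $\mathcal P_{\rm crit}$, and put*
$$K^{[\delta]}g(x):=e^{\delta\phi(x)}E\,g\big(\mathrm{Poi}(\delta\varphi(x))\big).$$
*If $0<\delta_j=1+O(1/n)$, then $K_j:=K^{[\delta_j]}$ satisfy (C1)–(C3) with $v=1$.*

*Proof.* (C1) holds because $\phi<0$.

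Let $U:=(1+\mathrm{Poi}(\delta\varphi(x)))/(\delta(1+x))$. Then $\delta^{-s}K^{[\delta]}u_s=e^{\delta\phi}u_sEU^s$, and
$$EU-1=\frac{\delta^{-1}-1+\alpha_\lambda+\phi(x)}{1+x},\qquad\operatorname{Var}U=\frac{\varphi(x)}{\delta(1+x)^2}.$$
So (C2) follows from Lemma A.1 and (3).

Since $\varphi(x)\ge x+\underline\alpha$, we have for $t>0$
$$K^{[\delta]}e_{-t}\le e^{-\underline\alpha t'}e_{-t'},\qquad t':=\delta(1-e^{-t})\ge\frac{\delta t}{1+t}.$$
Iterate this $l\le n$ times, starting from $t_0:=1/(\varepsilon l)$. The iterates satisfy $1/t_k\le C(\varepsilon l+k)$. As $1_{[0,\varepsilon l]}\le e\cdot e_{-t_0}$, the quantity in (C3) is at most
$$\exp\Big\{1-\underline\alpha\sum_{k=1}^lt_k\Big\}\le e\,(\varepsilon+1/l)^{\underline\alpha/C}.$$
This proves (C3). ∎

We also use Jentzsch's theorem [17, Theorems V.5.2 and V.6.6] in the following form. If a matrix with strictly positive entries is compact on $\ell^2$, then its spectral radius is a positive, algebraically simple eigenvalue with strictly positive left and right eigenvectors. All other eigenvalues have smaller modulus.

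### A.2. Proofs of Section 2

**Proof of Theorem 2.2(a).** We have $H_n(x)=e^{s_0x}M^ne_{-s_0}(x)$ with $e_{-s_0}\in\ell^2$. Jentzsch's theorem therefore gives a function $h>0$ and a strictly positive probability vector $\ell$ such that
$$Kh=\rho h,\qquad\ell K=\rho\ell,\qquad\rho^{-n}K^n(x,y)\to h(x)\ell(y),$$
and $\rho^{-n}H_n(x)\to h(x)$ geometrically fast. Since $K1\le1$ with strict inequality somewhere, $\rho=\ell(K1)<1$.

By (2), $\rho\,\ell(e_a)=\ell(e_a\exp\{e^a\psi-\alpha_\lambda\})$. Hence
$$\exp\{pe^a-\alpha_\lambda\}\le\rho\le\tilde\rho,$$
with strict inequalities if $\gamma\ne0$. In particular $\chi\ge0$.

To prove (5), put $d_n:=qe^{a_n}$ and
$$D_n:=\prod_{k<n}d_k,\qquad R_n:=\prod_{k<n}d_k^\chi\exp\{\tilde pe^{a_k}-\alpha_\lambda\}.$$
The geometric convergence of $a_n$ gives $D_n\asymp d^n$ and $R_n\asymp(\tilde\rho d^\chi)^n=\rho^n$. So the right-hand side of (5) is comparable to
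$$V_n:=R_n\,e_{a_n}\,(D_n+u_{-1})^{-\chi}.$$
The ratios $r_n:=H_n/V_n$ satisfy $r_{n+1}=T_nr_n$, where $T_ng:=K(V_ng)/V_{n+1}$ is a positive operator.

Let $Y$ be Poisson with mean $e^{a_n}\varphi(x)$, and put $U:=(1+Y)/(d_n(1+x))$. By (2),
$$T_ng(x)=e^{e^{a_n}(\psi(x)-\tilde p)}\;E\bigg[\Big(\frac{D_{n+1}+U^{-1}u_{-1}(x)}{D_{n+1}+u_{-1}(x)}\Big)^{-\chi}g(Y)\bigg].$$
The fraction lies between $1$ and $U^{-1}$. Lemma A.1 and the Cauchy–Schwarz inequality thus give, uniformly in $n$,
$$T_nu_s=d_n^s\,u_s\,\big(1+O(u_{-1/2})\big),\qquad s\in\{0,-\tfrac14\}.$$
Since $d_n\to d<1$, there are $n_0$ and $N$ such that for $n\ge n_0$ and at all states $x\ge N$
$$T_n(1+u_{-1/4})\ge1+u_{-1/4},\qquad T_n(2-u_{-1/4})\le2-u_{-1/4}.$$

For $x<N$, the ratios $r_n(x)$ are bounded away from $0$ and $\infty$ by the pointwise asymptotics. For $n\le n_0$ the same holds uniformly in $x$, by (2) and the boundedness of $\psi$. In both ranges we therefore have, for a suitable $C$,
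$$C^{-1}(1+u_{-1/4})\le r_n\le C(2-u_{-1/4}).$$
By induction on $n$, these inequalities hold for all $n$ and $x$. This proves (5). ∎

**Proof of Theorem 2.2(b).** By Lemma A.3, we may apply Lemma A.2 to $K=K^{[1]}$. The function $h\geq0$ is positive at large states. Since $h=Kh$ and $K$ has positive entries, it is positive everywhere.

Every sequence of initial states has a subsequence which is constant or tends to infinity. Hence the two parts of Lemma A.2 give (7) uniformly in $x$. This implies (6) for $n\ge n_0$, with $n_0$ independent of $x$. For $n<n_0$ we use $H_{n_0}\le H_n\le1$. ∎

**Proof of Theorem 2.2(c).** Let $Q(x,\cdot)$ be the Poisson law with mean $\varphi(x)\ge\beta x+\underline\alpha$, so that $K=e^\phi Q\le Q$. Choose $s>0$ with $\beta(1-e^{-s})\ge s$, and put $\vartheta_0:=\exp\{-\underline\alpha(1-e^{-s})\}$. Then
$$Qe_{-s}\le\vartheta_0e_{-s},\qquad Qu_{-1}(x)=\frac{1-e^{-\varphi(x)}}{\varphi(x)}\le\frac1{\beta x+\underline\alpha}.$$
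Fix $\vartheta\in\,]\max\{\vartheta_0,1/\beta\},1[$. For large $A$, the function $V:=u_{-1}+Ae_{-s}$ satisfies $QV\le\vartheta V$. Hence $K^ku_{-1}\le C\vartheta^ku_{-1}$.

A weighted geometric mean dominates the corresponding harmonic mean, which gives $-\phi(x)\le2c/(\beta x+\underline\alpha)$. Therefore
$$0<H_k-H_{k+1}=K^k(1-e^\phi)\le C\lambda(1-\lambda)\,\vartheta^ku_{-1},\tag{15}$$
where $C$ and $\vartheta$ do not depend on $\lambda$.

Summing (15) gives the upper bounds for $1-H_n$ and $H_n-h$. The lower bound follows from $1-H_n\ge1-e^\phi$ and (3). The limit $h$ is positive because $h=Kh$ and $h(x)\to1$.

Finally, the formula for $Qu_{-1}$ shows that $xg(x)\to g_*$ implies $xKg(x)\to g_*/\beta$. By (3), $xK^k(1-e^\phi)(x)\to c\beta^{-k-1}$ for each $k$. We sum over $k<n$, and (15) makes the convergence uniform in $n$. ∎

### A.3. Proofs of Section 3

**Proof of Proposition 3.1.** (a) Let $x_1<\dots<x_k$ and $y_1<\dots<y_k$. The minor $\det(M(x_i,y_j))$ is a positive multiple of the generalized Vandermonde determinant $\det(\varphi(x_i)^{y_j})$. This is positive because $\varphi$ is positive and strictly increasing. So Jentzsch's theorem applies to each exterior power $\wedge^kM$.

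The nonzero eigenvalues of $\wedge^kM$, counted with algebraic multiplicity, are the products of $k$ nonzero eigenvalues of $M$ with distinct indices (cf. [14]). Ordering the latter by decreasing modulus, we obtain
$$\rho_0\cdots\rho_{k-1}>|\rho_0\cdots\rho_{k-2}\,\rho_k|\qquad\text{for all }k\ge1.$$
Thus they are positive and simple, and there are infinitely many. The expansion follows from the Riesz decomposition of $M$.

(b) If $0\le g(y)\le\mathbf w(\min\{y,N\})$ for all $y$, then $Mg(x)\le(M_N^U\mathbf w)(\min\{x,N\})$ for all $x$. Induction gives the upper bound. The lower bound results from discarding the paths which leave $\{0,\dots,N\}$. Taking $n$th roots shows that the Perron roots enclose $\rho$.

By (4), both matrices, extended by zeros, converge to $M$ geometrically fast in operator norm. Since $\rho$ is simple and strictly dominant, the spectral radius is Lipschitz continuous at $M$ (see Kato [8]). The assertion follows.

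(c) A minorant has $p'\le p$ and $q'\le q$. Hence $B_n^{(p',q')}\le B_n^{(p,q)}$, and the $n$th root of the latter tends to $\exp\{pe^a-\alpha_\lambda\}<\rho$.

A majorant has $p'\ge p>0$. The sequence $(a_n')$ is monotone and bounded below. If it tends to $+\infty$, the claim is clear. Otherwise it has a finite limit $a'$, and the $n$th root of the bound tends to $\rho':=\exp\{p'e^{a'}-\alpha_\lambda\}$. By (2), $Ke_{a'}\le\rho'e_{a'}$, with strict inequality somewhere since $\varphi$ is strictly concave.

Suppose $\rho'\le\rho$. Then $\rho^{-n}K^ne_{a'}\le e_{a'}$, and Fatou's lemma gives $\ell(e_{a'})<\infty$. But then $\rho\,\ell(e_{a'})=\ell(Ke_{a'})<\rho'\ell(e_{a'})$, a contradiction. ∎

**Proof of Theorem 3.2.** We verify (C1)–(C3) for the homogeneous array $K_j=K$. Condition (C1) holds because $P_{\mathcal A}(x,\cdot)$ and $P_{\mathcal H}(x,\cdot)$ have different means.

The matrix $\bar P:=\lambda P_{\mathcal A}+(1-\lambda)P_{\mathcal H}$ dominates $K$. It is the transition matrix of a critical GWI with the mixed immigration law, which is stochastically increasing in its initial state. For a critical GWI with finite positive offspring variance and immigration mean, $X_l/l$ converges in law to a Gamma distribution (Seneta [18]). This gives (C3).

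For (C2), Lemma A.1 yields
$$\bar Pu_s=u_s+\big(\tfrac v2s(s-1)+\alpha_\lambda s\big)u_{s-1}+O(u_{s-3/2}).$$
With $D:=\bar P-K\geq0$ and $c$ as in (3), it remains to prove
$$Du_s(x)=u_s(x)\Big(\frac c{vx}+O(x^{-5/4})\Big),\qquad x\to\infty.\tag{16}$$

Let $\Sigma_x$ be the total offspring of $x$ individuals. Put $z:=(y-x)/\sqrt{vx}$, and let $\mathfrak n$ be the standard normal density. The local Edgeworth expansion for lattice variables (Petrov [13, Chapter VII, Theorem 13]) provides polynomials $Q_i$ such that, uniformly in $y\in\mathbb Z$,
$$\sqrt{vx}\,P(\Sigma_x=y)=\mathfrak n(z)\Big(1+\sum_{i=1}^6Q_i(z)x^{-i/2}\Big)+o(x^{-3}).\tag{17}$$

First consider the window $|z|\le2\sqrt{\log x}$, on which $\mathfrak n(z)\ge x^{-2}/\sqrt{2\pi}$. Convolve (17) with the immigration law. The probability of more than $x^{1/4}$ immigrants decays faster than any power of $x$. For $i\le x^{1/4}$ we have
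$$\mathfrak n\Big(z-\frac i{\sqrt{vx}}\Big)=\mathfrak n(z)\Big(1+\frac{iz}{\sqrt{vx}}+O\Big(\frac{i^2\log x}x\Big)\Big).$$
Hence, on the window,
$$\sqrt{vx}\,P_\bullet(x,y)=\mathfrak n(z)\Big(1+\frac{Q_1(z)}{\sqrt x}+\frac{\alpha_\bullet z}{\sqrt{vx}}+O(x^{-9/10})\Big).$$
For small $A,B$, the weighted arithmetic and geometric means of $1+A$ and $1+B$ differ by $\frac12\lambda(1-\lambda)(A-B)^2+O(|A|^3+|B|^3)$. Therefore
$$D(x,y)=\frac{\mathfrak n(z)}{\sqrt{vx}}\Big(\frac{cz^2}{vx}+O(x^{-5/4})\Big).$$
On the window, $u_s(y)=u_s(x)(1+O(x^{-1/4}))$, and the sum of $z^2\mathfrak n(z)/\sqrt{vx}$ is $1+O(x^{-1/2})$. So the window contributes the right-hand side of (16).

Next, sum (17) over $1.9\sqrt{vx\log x}<|y-x|\le x$, and use moment bounds for $|\Sigma_x-x|>x$ and for the immigration. This shows that the complement of the window has $\bar P(x,\cdot)$-probability $O(x^{-3/2})$. Since $D\le\bar P$, Hölder's inequality with exponents $6/5$ and $6$ bounds its contribution by $O(u_s(x)x^{-5/4})$. This proves (16).

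Finally, let $k\ge2$ be an atom of the offspring law and $j\ge1$ a common atom of the immigration laws. Then $K(x,kx+j)>0$, so arbitrarily large states can be reached from every $x$. Hence $h>0$. We conclude from Lemma A.2 as in the proof of Theorem 2.2(b). ∎

### A.4. Proofs of Sections 4 and 5

**Proof of Theorem 4.1.** We suppress the index $m$ and put $T:=\sigma^2m$, $n:=\lfloor Tt\rfloor$, $x:=X_0^{(m)}$. As before, let $a_0:=0$, $a_{k+1}:=\xi(a_k)$ and $d_k:=qe^{a_k}$.

Let $K^{[\delta]}$ be the matrices of Lemma A.3 for the immigration means $\eta_\bullet/\sigma^2$. They are stochastic if $\eta_{\mathcal A}=\eta_{\mathcal H}$. Since $f_\bullet(y)=\beta_\bullet(y+\eta_\bullet/\sigma^2)$, iterating (2) gives the identity
$$H_n(x)=\exp\Big\{a_nx+\sum_{k<n}\Big(\frac{\eta_\lambda}{\sigma^2}d_k-\alpha_\lambda\Big)\Big\}\;K^{[d_{n-1}]}\cdots K^{[d_0]}1(x).\tag{18}$$

We have $\beta_\lambda=1-\kappa_\lambda/T$ and $q=\beta_\lambda-(\Lambda^2-\kappa_\lambda^2)/(2T^2)+O(T^{-3})$. So $y_k:=\kappa_\lambda-Ta_k$ satisfies, as long as it stays in a bounded set,
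$$y_{k+1}-y_k=\frac{\Lambda^2-y_k^2}{2T}+O(T^{-2}),\qquad y_0=\kappa_\lambda.$$
This is an Euler scheme for $y'=(\Lambda^2-y^2)/2$. The solution $y=2\mathsf C'/\mathsf C$ is bounded on $[0,t]$, and Gronwall's inequality gives $y_k=y(k/T)+O(1/T)$ for $k\le n$. Moreover, $d_k=a_{k+1}+\beta_\lambda=1-y_{k+1}/T$. It follows that
$$a_nx\to-\frac{y(t)-\kappa_\lambda}{\sigma^2}\widetilde X_0=-\frac{(\Lambda^2-\kappa_\lambda^2)\,\mathsf S(t)}{\sigma^2\,\mathsf C(t)}\widetilde X_0,$$
$$\sum_{k<n}\Big(\frac{\eta_\lambda}{\sigma^2}d_k-\alpha_\lambda\Big)\to\frac{\lambda\kappa_{\mathcal A}\eta_{\mathcal A}+(1-\lambda)\kappa_{\mathcal H}\eta_{\mathcal H}}{\sigma^2}\,t-\frac{2\eta_\lambda}{\sigma^2}\log\mathsf C(t).$$
This settles the case $\eta_{\mathcal A}=\eta_{\mathcal H}$.

Otherwise, apply Lemmas A.3 and A.2(i) with $\delta_j:=d_{n-1-j}=1+O(1/n)$. Uniformly in $j$, we have $\Pi_j\sim\mathsf C(t-j/T)^2/\mathsf C(t)^2$. Since $(\mathsf S/\mathsf C)'=1/(2\mathsf C^2)$,
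$$\frac{\tau_n}T\to\mathsf C(t)^2\int_0^t\frac{ds}{\mathsf C(s)^2}=2\,\mathsf C(t)\,\mathsf S(t).$$
So the last factor in (18) tends to $F\big(\widetilde X_0/(\sigma^2\mathsf C(t)\mathsf S(t))\big)$. ∎

**Proof of Theorem 5.1.** We use the tilting argument behind Chernoff's theorem [2]. On $\mathcal P_{\rm exp}$ put $k_n:=n$ and $g:=-\log\rho$. On $\mathcal P_{\rm crit}$ put $k_n:=\log n$ and $g:=\theta$. By Theorem 2.2,
$$k_n^{-1}\log E_{\mathcal H}Z_n^\lambda\to-g(\lambda),\qquad\lambda\in\,]0,1[.$$

The function $g$ is concave by Hölder's inequality. It is also differentiable. For $\theta$ this is clear from its formula. For $\rho$, note that $\log(P_{\mathcal A}(x,y)/P_{\mathcal H}(x,y))=O(1+x+y)$. By (4), with $s_0$ locally fixed, $M$ depends analytically on $\lambda$, and so does its simple eigenvalue $\rho$ [8].

The risk $\mathcal R_n$ is comparable to $E_{\mathcal H}\min\{1,Z_n\}\le E_{\mathcal H}Z_n^\lambda$. Hence $\liminf_n(-k_n^{-1}\log\mathcal R_n)\ge\sup g$.

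For the converse, let $E_\lambda$ denote expectation under the probability law proportional to $Z_n^\lambda\,dP_{\mathcal H,n}$. Markov's inequality applied to $Z_n^{\pm\varepsilon}$ shows that $k_n^{-1}\log Z_n\to-g'(\lambda)$ in probability under this law. Since
$$E_{\mathcal H}\min\{1,Z_n\}=E_{\mathcal H}Z_n^\lambda\cdot E_\lambda\min\{Z_n^{-\lambda},Z_n^{1-\lambda}\},$$
we obtain
$$\limsup_n\big(-k_n^{-1}\log\mathcal R_n\big)\le g(\lambda)+\max\{-\lambda g'(\lambda),\,(1-\lambda)g'(\lambda)\}.$$
If $g'$ has a zero, choose $\lambda$ there. If $g'<0$ throughout, then $g'$ is bounded near $0$ by concavity, and we let $\lambda\downarrow0$. If $g'>0$ throughout, we let $\lambda\uparrow1$. In each case the exponent equals $\sup g$.

It remains to maximize $\theta$. By symmetry assume $\nu_{\mathcal A}>\nu_{\mathcal H}$, and put $\omega:=(\lambda\nu_{\mathcal A}^2+(1-\lambda)\nu_{\mathcal H}^2)^{1/2}$. Then
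$$\theta'(\lambda)=\frac{(\nu_{\mathcal A}-\nu_{\mathcal H})(\nu_{\mathcal A}+\nu_{\mathcal H}-2\omega)}{4\omega}.$$
The condition $\overline\alpha+3\underline\alpha>2$ means $\nu_{\mathcal A}+3\nu_{\mathcal H}>0$. In that case $\theta'$ vanishes at
$$\lambda=\frac{\nu_{\mathcal A}+3\nu_{\mathcal H}}{4(\nu_{\mathcal A}+\nu_{\mathcal H})}\in\,]0,1[,\qquad\text{where}\qquad\theta=\frac{(\nu_{\mathcal A}-\nu_{\mathcal H})^2}{8(\nu_{\mathcal A}+\nu_{\mathcal H})}.$$
This is the first value of $\theta^*$. Otherwise $\nu_{\mathcal H}<0$ and $\nu_{\mathcal A}+\nu_{\mathcal H}\le2\min\{|\nu_{\mathcal A}|,|\nu_{\mathcal H}|\}\le2\omega$. Then $\theta$ is nonincreasing, with supremum $\theta(0+)=|\nu_{\mathcal H}|=1-2\underline\alpha$. ∎

## References

[1] M. Ben Alaya and A. Kebaier. Parameter estimation for the square-root diffusions: ergodic and nonergodic cases. *Stoch. Models* 28 (2012).

[2] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23 (1952).

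[3] D. Denisov, D. Korshunov and V. Wachtel. At the edge of criticality: Markov chains with asymptotically zero drift. arXiv:1612.01592.

[4] C.-D. Fuh, S.-C. Fuh, Y.-C. Liu and C.-J. Wang. Rényi divergence in general hidden Markov models. arXiv:2106.01645.

[5] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes.* Springer, 1987.

[6] N. B. Kammerer and W. Stummer. Some distance bounds of branching processes and their diffusion limits. arXiv:1005.3758.

[7] N. B. Kammerer and W. Stummer. Some dissimilarity measures of branching processes and optimal decision making in the presence of potential pandemics. *Entropy* 22 (2020), article 874.

[8] T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1966.

[9] J. Lamperti. A new class of probability limit theorems. *J. Math. Mech.* 11 (1962).

[10] F. Liese and I. Vajda. *Convex Statistical Distances.* Teubner, 1987.

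[11] Yu. N. Linkov and L. A. Lunyova. Large deviation theorems in the hypothesis testing problems for the Galton-Watson processes with immigration. *Theory Stoch. Process.* 2 (1996).

[12] Y. Lu. Drift inference for unit-root Galton-Watson processes with immigration. arXiv:2609.17999.

[13] V. V. Petrov. *Sums of Independent Random Variables.* Springer, 1975.

[14] A. Pinkus. Spectral properties of totally positive kernels and matrices. In *Total Positivity and Its Applications*, Kluwer, 1996.

[15] Z. Rached, F. Alajaji and L. L. Campbell. Rényi's divergence and entropy rates for finite alphabet Markov sources. *IEEE Trans. Inform. Theory* 47 (2001).

[16] B. Roynette, P. Vallois and M. Yor. Limiting laws associated with Brownian motion perturbated by normalized exponential weights I. arXiv:math/0510550.

[17] H. H. Schaefer. *Banach Lattices and Positive Operators.* Springer, 1974.

[18] E. Seneta. An explicit-limit theorem for the critical Galton-Watson process with immigration. *J. Roy. Statist. Soc. Ser. B* 32 (1970).

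[19] C. Z. Wei and J. Winnicki. Estimation of the means in the branching process with immigration. *Ann. Statist.* 18 (1990).

[20] M. Zani. Large deviations for squared radial Ornstein-Uhlenbeck processes. *Stochastic Process. Appl.* 102 (2002).
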